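\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,multirow}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
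\numberwithin{equation}{section}

\title{Minibatch SGD under the PL Condition:\\ Tight Risk Bounds and the Necessity of $\kappa^2$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak--{\L}ojasiewicz (PL) condition is a common substitute for strong convexity in generalization analysis. If the losses are $L$-smooth and all empirical risks are $\mu$-PL, then empirical risk minimizers attain the strongly convex rate $\epsilon_n=\sigma^2/(n\mu)$, where $n$ is the sample size and $\sigma$ is the noise level. Lei, Sun and Liu proved that minibatch stochastic gradient descent (SGD) attains this rate with a linear speedup in the batch size, but their analysis needs $\kappa^2$ passes over the data, where $\kappa=L/\mu$. We show that this many passes are necessary. For $C_0\log n\leq\kappa\leq\sqrt n$ and a budget of $P\in[1,\kappa^2]$ passes, the best worst-case excess risk of minibatch SGD is $\Theta(\min\{\kappa,\kappa^2/P\}\,\epsilon_n)$. The lower bound holds on a single problem of polynomial dimension, simultaneously for all data-independent batch sizes, averaging weights and step sizes up to $2/L$. Thus the first $\kappa$ passes give no improvement over one pass, and SGD needs more gradient evaluations than full-batch gradient descent by a factor of order at least $\kappa/\log n$. With the usual decaying step size, the excess risk can rise by a factor of order $\kappa/\log\kappa$ during training.
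\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is usually preferred to gradient descent because learning does not require an accurate minimizer of the empirical risk. It is enough to optimize up to the statistical error, and SGD often gets there in a few passes over the data~\citep{bottou2007}. Minibatching then spreads this work over several machines. \citet{lei2023minibatch} justified this picture for the test error of multi-pass minibatch SGD by means of algorithmic stability. For convex and strongly convex losses, they obtained optimal risk bounds with a linear speedup in the batch size.

Their nonconvex result has a different cost. Suppose that the losses are $L$-smooth, the gradient variance is at most $\sigma^2$, and the empirical risk satisfies the Polyak--{\L}ojasiewicz (PL) condition with parameter $\mu$. For $n$ examples, batch size $b$ and $R$ rounds, the proof of \citep[Theorem 8]{lei2023minibatch} bounds the excess population risk by a multiple of
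\begin{equation}\label{source}
\frac{L}{n\mu}+\frac{L^3}{\mu^3R^2}+\frac{L^2\sigma^2}{b\mu^3R}.
\end{equation}
Loss values are treated as constants here, which corresponds to $\sigma^2\asymp L$. With $\kappa=L/\mu$, the last term reaches the statistical rate $\epsilon_n=\sigma^2/(n\mu)$ only when $bR\gtrsim\kappa^2n$, that is, after $\kappa^2$ passes.

This requirement looks like an artifact of the proof. One factor of $\kappa$ comes from the optimization error. The other comes from bounding the test error by $\kappa$ times the optimization error, a step that ignores how the model was computed. Moreover, the same argument shows that full-batch gradient descent needs only $\kappa\log n$ passes, so \eqref{source} can be tight only if SGD is the slower method. We prove that it is tight. Our results are as follows, and they hold for $C_0\log n\leq\kappa\leq\sqrt n$ with a universal constant $C_0$.

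\smallskip
\noindent 1. For every $P\in[1,\kappa^2]$ we construct a problem on which minibatch SGD with at most $P$ passes has excess risk at least of order $\min\{\kappa,\kappa^2/P\}\epsilon_n$. The same problem works for all data-independent step sizes up to $2/L$, batch sizes and averaging weights. Its losses are nonnegative, its gradient noise is bounded, and the PL condition holds for \emph{every} dataset.

\noindent 2. For the step sizes of \citep{lei2023minibatch}, we show that the last term of \eqref{source} is attained after as few as $2\log\kappa$ passes, provided $bR\geq\kappa^3$. On the resulting problem, the excess risk grows by a factor of order $\kappa/\log\kappa$ after the first half pass, and later falls to $O(\epsilon_n)$.

\noindent 3. We give matching upper bounds. In particular, $\Theta(\kappa^2n/b)$ rounds are necessary and sufficient for excess risk $O(\epsilon_n)$, for every batch size $b\leq n$.

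\smallskip
The lower bounds are the main contribution. They rest on a term in the loss that we call a \emph{brake}. It is switched on by the sampling noise of SGD and vanishes near the minimizers of every empirical risk. It stops one coordinate from moving, and the gradient that SGD fails to follow certifies the PL inequality. The other coordinates are then free to record the training set and to overfit it.

Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:setup} fixes the setting. The lower bounds are stated in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. They are proved in Sections~\ref{sec:proof-lower} and~\ref{sec:proof-upper}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Related Work\label{sec:work}}

\textbf{Generalization under the PL condition}. \citet{charles2018} derived stability bounds for approximate minimizers of PL objectives. \citet{lei2021sharper} bounded the generalization error by a term of order $1/(n\mu)$ plus $\kappa$ times the optimization error. Their inequality underlies \eqref{source}, and the same factor $\kappa$ appears in \citep{nikolakakis2022}. Further upper bounds under PL conditions are given in \citep{zhou2018,xu2021,nguyen2026}. \citet{scaman2023} studied the minimax risk of first-order methods, with lower bounds for PL objectives inherited from strongly convex ones. We know of no earlier result showing that SGD pays the factor $\kappa$ between optimization error and test error.

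\smallskip
\textbf{Lower bounds for PL optimization}. \citet{yue2023} proved that gradient descent cannot be accelerated on smooth PL functions. Lower bounds for stochastic gradient oracles under PL-type conditions were developed in \citep{masiha2026,ou2026}. These works concern the function being optimized, and we claim no novelty for a lower bound on the optimization error alone. Such a bound cannot give our result, since the optimization error of SGD is already $O(\epsilon_n)$ after $\kappa$ passes.

\smallskip
\textbf{Overfitting constructions}. Directions that are harmless on the sample and costly on the population go back to \citet{shalev2010}. \citet{feldman2016} realized them with nearly orthogonal vectors. Gradient methods were steered into such directions for nonsmooth convex losses in \citep{amir2021,schliserman2024,livni2024}, and \citet{schliserman2024} did so by storing the sample in the iterate. The closest result in spirit is that of \citet{vansover2025}, who showed that SGD on nonsmooth convex losses can overfit in its second pass. We borrow both the nearly orthogonal vectors and the idea of storing the sample. Our setting differs in that the losses are smooth and \emph{every} empirical risk minimizer generalizes, so overfitting must be sustained by the noise of SGD. That noise can create a systematic drift is known from \citep{blanc2020,glasgow2022}.

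\section{Problem Setup\label{sec:setup}}

We use the notation of \citep{lei2023minibatch}. A dataset $S=\{z_1,\ldots,z_n\}$ consists of independent draws from a distribution $\rho$ on $\zcal$. For a loss $f:\rbb^d\times\zcal\to\rbb$, the empirical and population risks are $F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i)$ and $F(\bw)=\ebb_z[f(\bw;z)]$, with infima $F_S^*$ and $F^*$. For the output $\bw$ of an algorithm we write
\[
\ecal(\bw)=\ebb[F(\bw)]-F^*,\qquad \ecal_{\opt}(\bw)=\ebb[F_S(\bw)-F_S^*],
\]
where the expectations are over the data and the algorithm. All norms of vectors are Euclidean, a function is $L$-smooth if its gradient is $L$-Lipschitz, and $\lesssim,\gtrsim,\asymp$ hide universal constants.

\begin{definition}[Problem Class]\label{def:class}
The class $\pcal(L,\mu,\sigma)$ consists of the triples $(f,\rho,\bw_1)$, in any finite dimension, with the following properties.
\begin{enumerate}[(a)]
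\item Each $f(\cdot;z)$ is nonnegative and $L$-smooth, and $f(\bw_1;z)\leq\sigma^2/L$.
\item $\|\nabla f(\bw;z)-\nabla f(\bw;z')\|\leq\sigma$ for all $\bw,z,z'$.
\item For every finite dataset $S$, the function $F_S$ attains its infimum and
\[
\|\nabla F_S(\bw)\|^2\geq2\mu\big(F_S(\bw)-F_S^*\big)\quad\text{for all }\bw.
\]
\end{enumerate}
We set $\kappa=L/\mu$ and $\epsilon_n=\sigma^2/(n\mu)$.
\end{definition}

These conditions imply those of \citep[Theorem 8]{lei2023minibatch}, which asks only for a variance bound and for the PL inequality in expectation over $S$. Our lower bounds therefore apply in that setting too.

\begin{definition}[Minibatch SGD]\label{def:sgd}
A \emph{schedule} consists of a number of rounds $R$, batch sizes $b_t\geq1$, step sizes $\eta_t\in[0,2/L]$, and weights $\omega_1,\ldots,\omega_{R+1}\geq0$ that sum to one. It is fixed before the data are drawn. Minibatch SGD computes
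\[
\bw_{t+1}=\bw_t-\frac{\eta_t}{b_t}\sum_{l=1}^{b_t}\nabla f(\bw_t;z_{i_{t,l}}),\qquad t\in[R],
\]
where the \emph{draws} $i_{t,l}$ are independent and uniform on $[n]$, and returns $\bar\bw=\sum_t\omega_t\bw_t$. The schedule \emph{uses at most $P$ passes} if $\sum_tb_t\leq Pn$.
\end{definition}

The next lemma relates the two errors. Part (a) is the bound of \citet{lei2021sharper} adapted to Definition~\ref{def:class}, and Part (b) is a short complement. Both are proved in Section~\ref{sec:proof-upper}.

\begin{lemma}\label{lem:transfer}
Consider a problem in $\pcal(L,\mu,\sigma)$ and an algorithm with bounded output $\bw$.
\begin{enumerate}[(a)]
\item We have $\ecal(\bw)\leq\epsilon_n+2\kappa\,\ecal_{\opt}(\bw)$.
\item If the algorithm reads at most $n/2$ examples, whose indices are chosen independently of $S$, then $\ecal(\bw)\leq\epsilon_n+2\,\ecal_{\opt}(\bw)$.
\end{enumerate}
\end{lemma}

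Our lower bounds concern the regime
\begin{equation}\label{regime}
n\geq2,\qquad C_0\log n\leq\kappa\leq\sqrt n,
\end{equation}
where $C_0$ is a sufficiently large universal constant. This forces both $n$ and $\kappa$ to be large. The upper restriction says that the one-pass risk $\kappa\epsilon_n$ does not exceed the bound $\sigma^2/L$ on the initial risk.

\section{Lower Bounds for Minibatch SGD\label{sec:lower}}

Table~\ref{tab} collects the results of this section and the next.

\begin{table}[ht]
\caption{Worst-case excess risk over $\pcal(L,\mu,\sigma)$ under \eqref{regime}, for a batch size $b\leq\sqrt n$. The fourth row also assumes $Pn\geq\kappa^3$.\label{tab}}
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Method & Passes & Risk\\ \hline
\multirow{2}{*}{minibatch SGD, best schedule} & $1\leq P\leq\kappa$ & $\Theta(\kappa\epsilon_n)$\\ \cline{2-3}
& $\kappa\leq P\leq\kappa^2$ & $\Theta(\kappa^2\epsilon_n/P)$\\ \hline
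\multirow{2}{*}{minibatch SGD, $\eta_t=2/(\mu(t+4\kappa))$} & $P=1/2$ & $\Theta(\kappa\epsilon_n)$\\ \cline{2-3}
& $2\log\kappa\leq P\leq\kappa^2$ & $\Theta(\kappa^2\epsilon_n/P)$\\ \hline
full-batch gradient descent & $P=\lceil\kappa\log n\rceil$ & $O(\epsilon_n)$\\ \hline
\end{tabular}
\end{table}

\subsection{Arbitrary Schedules}

In our main theorem the problem is chosen before the schedule. The schedule may therefore be tuned with full knowledge of $f$ and $\rho$.

\begin{theorem}[Lower Bound for All Schedules]\label{thm:main}
Assume \eqref{regime} and let $1\leq P\leq\kappa^2$. There is a problem in $\pcal(L,\mu,\sigma)$, of dimension $O(n^2\log\kappa)$, on which every schedule using at most $P$ passes satisfies
\[
\ecal(\bar\bw)\gtrsim\min\Big\{\kappa,\frac{\kappa^2}{P}\Big\}\frac{\sigma^2}{n\mu}.
\]
\end{theorem}

\begin{remark}[Explanation]
The two factors of $\kappa$ have different sources. The noise of SGD keeps the empirical gradient at a size $s\asymp\sigma\sqrt{\kappa/(Pn)}$. The PL condition allows a point with such a gradient to lie at distance $s/\mu$ from the minimizers, with optimization error $s^2/\mu\asymp\kappa\epsilon_n/P$. The brake keeps SGD at such a point. While it is held there, SGD travels a distance of order $s/\mu$ in a direction that depends on $S$. The curvature in this direction is of order $\mu$ for $F_S$ and of order $L$ for $F$. The test error is then of order $Ls^2/\mu^2\asymp\kappa^2\epsilon_n/P$. A schedule can avoid the second effect only by making few passes, and then the first effect gives the risk $\kappa\epsilon_n$.
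\end{remark}

\subsection{Decaying Step Sizes}

For the step sizes of \citep{lei2023minibatch}, the second factor of $\kappa$ appears much earlier.

\begin{theorem}[Lower Bound for Decaying Step Sizes]\label{thm:decay}
Assume \eqref{regime}. Let $b_t=b$ and $\eta_t=2/(\mu(t+a))$ with $4\kappa\leq a\leq R$. Suppose that $P=bR/n\in[1,\kappa^2]$ and $bR\geq\kappa^3$. There is a problem in $\pcal(L,\mu,\sigma)$, of dimension $O(n^2)$, on which
\[
\ecal(\bw_{R+1})\gtrsim\min\{e^{P/2},\kappa\}\,\frac{L\sigma^2}{b\mu^2R}.
\]
In particular, $\ecal(\bw_{R+1})\gtrsim L^2\sigma^2/(b\mu^3R)$ if $P\geq2\log\kappa$.
\end{theorem}

\begin{remark}[Comparison]
The last bound is the third term of \eqref{source}. For $\sigma^2\asymp L$, that term dominates the other two when $P\leq\kappa^2$ and $b\leq R$. The whole of \eqref{source} is then tight up to a constant factor.
\end{remark}

\section{Matching Upper Bounds\label{sec:upper}}

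The upper bounds follow from Lemma~\ref{lem:transfer} and the standard recursion for SGD under the PL condition. The case $R_0=0$ of the first bound below is that of \citep{lei2023minibatch}.

\begin{theorem}[Risk Bounds]\label{thm:upper}
Let $b_t=b$ and $R=R_0+R_1$ with $R_0\geq0$ and $R_1\geq1$. Take $\eta_t=1/(2L)$ for $t\leq R_0$, and $\eta_{R_0+t}=2/(\mu(t+4\kappa))$ for $t\in[R_1]$. Put
\[
\epsilon=\frac{L\sigma^2}{\mu^2}\Big(\frac{e^{-R_0/(2\kappa)}}{R_1^2}+\frac1{bR_1}\Big).
\]
Every problem in $\pcal(L,\mu,\sigma)$ satisfies $\ecal(\bw_{R+1})\lesssim\epsilon_n+\kappa\epsilon$. If $bR\leq n/2$, then $\ecal(\bw_{R+1})\lesssim\epsilon_n+\epsilon$.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{regime}.
\begin{enumerate}[1.]
\item For $b\leq\sqrt n$ and $1\leq P\leq\kappa^2$,
\[
\inf\ \sup_{\pcal(L,\mu,\sigma)}\ecal(\bar\bw)\asymp\min\{\kappa,\kappa^2/P\}\,\epsilon_n,
\]
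where the infimum is over schedules with batch size $b$ that use at most $P$ passes.
\item For every batch size $b\in[n]$, some schedule with $R=2\lceil\kappa^2n/b\rceil$ has worst-case excess risk $O(\epsilon_n)$. Conversely, there is a universal $c>0$ such that worst-case excess risk at most $D\epsilon_n$, with $1\leq D\leq c\kappa$, requires $R\gtrsim\kappa^2n/(Db)$.
\item Full-batch gradient descent with step size $1/L$ has excess risk at most $3\epsilon_n$ after $\lceil\kappa\log n\rceil$ iterations.
\item Let $n\geq\kappa^3$, $b\leq\sqrt n$ and $\eta_t=2/(\mu(t+4\kappa))$. On some problem in $\pcal(L,\mu,\sigma)$, the excess risk of the current iterate is $\lesssim\kappa\epsilon_n$ after $\lfloor n/(2b)\rfloor$ rounds, is $\gtrsim\kappa^2\epsilon_n/\log\kappa$ after $\lceil2n(\log\kappa)/b\rceil$ rounds, and is $\lesssim\epsilon_n$ after $\lceil\kappa^2n/b\rceil$ rounds.
\end{enumerate}
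\end{corollary}

\begin{remark}[Linear speedup]
For $\sigma^2\asymp L$, the linear speedup in \citep{lei2023minibatch} holds for $b\lesssim\kappa\sqrt n$. Part 2 extends it to all $b\leq n$ and shows that the total work $\kappa^2n$ cannot be reduced. By Part 3, this exceeds the work of gradient descent by a factor of order at least $\kappa/\log n$. Even for $b=n$, drawing the batch with replacement requires order $\kappa^2$ rounds, while the exact empirical gradient needs only $\lceil\kappa\log n\rceil$.
\end{remark}

\begin{remark}[Double descent]
Part 4 is an instance of epoch-wise double descent, which was observed in neural networks by \citet{nakkiran2020}. It occurs although the empirical risk has no spurious stationary point and all of its minimizers generalize.
\end{remark}

\section{Proofs of the Lower Bounds\label{sec:proof-lower}}

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:decay}}

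Both theorems follow from one proposition. To state it we count the passes that have had time to affect an iterate. Let $L_0\geq2\cdot10^4$ be a universal constant, fixed in Lemma~\ref{lem:class}. The constant $C_0$ is chosen after $L_0$.

The \emph{duration} of a set of steps is the sum of their step sizes. Step $t$ is \emph{active} if $\eta_t\geq L_0/(Ln^2)$, and the draws of an active step are also called active. For $t\in[R+1]$, let $t^-$ be the largest $j$ such that the steps $j,\ldots,t-1$ have duration at least $1/(600\mu)$. Put $t^-=1$ if there is no such $j$. Define
\[
P_t=\frac1n\sum_{j<t^-,\ j\text{ active}}b_j .
\]
Both $t^-$ and $P_t$ are deterministic, nondecreasing in $t$, and independent of $\sigma$.

\begin{proposition}\label{prop}
Assume \eqref{regime}. Let $1\leq\Lambda\leq\kappa$ and $1\leq Q\leq\kappa^2$ satisfy $\Lambda^2\kappa\leq nQ$. There is a problem in $\pcal(L,\mu,\sigma)$ of dimension $50n^2+1$, whose distribution $\rho$ depends only on $n$, with the following property. For a schedule using at most $\kappa^2$ passes, put
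\[
I=\{t:\log\Lambda\leq P_t\leq Q\},\qquad\Omega=\sum_{t\in I}\omega_t .
\]
If $\Omega\geq\kappa^{-1/4}$, then $\ecal(\bar\bw)\gtrsim\Omega^2\Lambda\kappa\epsilon_n/Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J=\lceil\log\kappa\rceil$. For $0\leq j\leq J$, take the loss $f_j$ that Proposition~\ref{prop} gives in $\pcal(L,\mu,\sigma_j)$ for the parameters
\[
(\Lambda_j,Q_j,\sigma_j)=\begin{cases}\big(e^{j/2},\ j+1,\ \sigma/(2j+2)\big),&j<J,\\ \big(\kappa,\ \max\{P,\kappa\},\ \sigma/2\big),&j=J.\end{cases}
\]
In each case $\Lambda_j^2\kappa\leq nQ_j$ follows from $\kappa^2\leq n$. Let $f=\sum_jf_j$, where the $f_j$ act on disjoint blocks of coordinates and share the example $z$. Such a direct sum preserves nonnegativity, $L$-smoothness and the PL inequality. Since $\sum_j\sigma_j^2\leq\sigma^2$, it belongs to $\pcal(L,\mu,\sigma)$. SGD acts on each block separately, and the excess risk is the sum of the nonnegative excess risks of the blocks.

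Fix a schedule, and note that $P_t\leq P$ for all $t$. If $\{t:P_t\geq J\}$ has weight at least $1/2$, then block $J$ gives $\ecal(\bar\bw)\gtrsim\kappa^2\epsilon_n/\max\{P,\kappa\}$, as required. Otherwise, since $\sum_{j\geq0}(2j+2)^{-2}<1/2$, there is $j<J$ such that $\{t:j\leq P_t<j+1\}$ has weight at least $(2j+2)^{-2}$. This is at least $\kappa^{-1/4}$ because $\kappa$ is large. Block $j$ then gives $\ecal(\bar\bw)\gtrsim e^{j/2}(j+1)^{-7}\kappa\epsilon_n\gtrsim\kappa\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We have $\eta_t\geq1/(\mu R)\geq\kappa/(Ln^2)$, so all steps are active. The last $\lfloor R/2\rfloor$ steps have duration at least $1/(3\mu)$, and hence $P/2\leq P_{R+1}\leq P$. Apply Proposition~\ref{prop} with $\Lambda=\min\{e^{P/2},\kappa\}$, $Q=P$ and $\omega_{R+1}=1$.
\end{proof}

\subsection{The Construction}

The rest of this section proves Proposition~\ref{prop}. If $f$ defines a problem in $\pcal(L_0,L_0/\kappa,L_0)$, then $\frac{\sigma^2}{LL_0}f(L\bw/\sigma;z)$ defines one in $\pcal(L,\mu,\sigma)$, with a rescaled initial point. A step size $\eta$ for the latter corresponds to $\eta L/L_0$ for the former. The quantities $P_t$ and $\ecal/\epsilon_n$ are unchanged. We may therefore assume $L=\sigma=L_0$. Then
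\[
\eta_t\leq10^{-4},\qquad R\leq\sum_tb_t\leq n^2,\qquad\epsilon_n\asymp\kappa/n,
\]
and a step is active when $\eta_t\geq n^{-2}$.

\smallskip
\textbf{Parameters}. Set
\begin{gather*}
\nu=6\mu=\frac{6L_0}{\kappa},\qquad s=\frac{10^{-8}}{\sqrt{\nu nQ}},\qquad\ell=\frac s\nu,\qquad\delta=\frac{\ell}{16000},\qquad\zeta=1000\nu,\\
\lambda=\frac\Lambda\kappa,\qquad\alpha=\kappa^{-1/2},\qquad N=10n^2,\qquad m=\max\big\{0,\lceil n(1-10/\Lambda)\rceil\big\}.
\end{gather*}
The duration that defines $t^-$ is now $1/(100\nu)$, and $\zeta\delta=s/16$. For large $C_0$ we have
\begin{equation}\label{params}
\nu\leq10^{-6},\quad n^{-1}\leq s\leq10^{-8},\quad\nu\ell^2\leq10^{-16},\quad\delta\leq n,\quad s\leq\alpha\delta,\quad\lambda\delta\leq1 .
\end{equation}
Indeed, $s^2\gtrsim1/(n\kappa)\geq n^{-3/2}$. The upper bounds on $s$ and on $\nu\ell^2=10^{-16}/(\nu^2nQ)$ follow from $\nu^2n\geq1$, and they give $\delta\leq\nu^{-1/2}\leq n$. Finally, $\alpha\delta\asymp s\sqrt\kappa$ and $\lambda\delta\leq\Lambda s\leq\Lambda\sqrt{\kappa/(nQ)}\leq1$.

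\smallskip
\textbf{Data and code vectors}. An example is $z=(k,\xi)$, where the \emph{label} $k$ is uniform on $[N]$ and $\xi$ is independent and uniform on $[1,2]$. Let $\acal=\{A\subseteq[N]:m\leq|A|\leq n\}$. Fix unit vectors $\bv_A\in\rbb^N$, $A\in\acal$, with $\langle\bv_A,\bv_{A'}\rangle\leq\alpha$ for $A\neq A'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $(N+1)^{2n}e^{-N\alpha^2/2}\leq(N+1)^{2n}e^{-5n^{3/2}}<1$. Define the closed convex sets
\[
K_k=\big\{\bu\in\rbb^N:\|\bu\|\leq\delta,\ \langle\bu,\bv_A\rangle\leq\alpha\delta\text{ for all }A\in\acal\text{ with }k\notin A\big\},
\]
and let $\Pi_k$ be the projection onto $K_k$. For $A\in\acal$ and $0\leq r\leq\delta$,
\begin{equation}\label{projection}
r\bv_A-\Pi_k(r\bv_A)=\ibb_{[k\notin A]}\,(r-\alpha\delta)_+\,\bv_A .
\end{equation}
To see this, note that the segment $[0,\delta]\bv_A$ satisfies every constraint except possibly the one indexed by $A$. Projecting onto that halfspace keeps a point on the segment.

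\smallskip
\textbf{The loss}. The model is $\bw=(\theta,\by,\by',\bx,\bx',\bu)\in\rbb\times(\rbb^N)^5$, and $\bw_1=(3\ell,0,0,0,0,0)$. Fix nondecreasing $C^\infty$ functions $\phi$ and $h$ on $\rbb$. We require $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\leq2$. We require $h(x)=x$ on $[-1,1]$ and $h'=0$ outside $[-2,2]$. Put
\begin{gather*}
\Gamma(\theta)=\phi(\theta/\ell-1),\qquad\psi(r)=\min\{r,\ \zeta(\delta-r)_+\},\qquad p(x)=\phi(n^{11}x-n^3),\\
\chi_A(\bx')=\prod_{j\in A}p(n^{24}x'_j)\prod_{j\notin A}\big(1-p(n^{24}x'_j)\big).
\end{gather*}
Thus $p(x)=0$ for $x\leq n^{-8}$ and $p(x)=1$ for $x\geq n^{-8}+n^{-11}$, and $p'(x)=0$ in both cases. With $\be_k$ the standard basis of $\rbb^N$, define
\begin{align*}
q(\bw;z)&=\frac\nu2\theta^2+\|\by-\be_k\|^2+\frac12\|\by'-\be_k\|^2+\frac\nu2\|\bu\|^2+\frac\lambda2\dist^2(\bu,K_k),\\
B(\bw)&=6s^2\sin(\theta/s)\,\phi\Big(\frac{\|\by-\by'\|}{100s}-1\Big),\qquad\qquad U(\bw)=\int_0^{\|\bu\|}\psi(r)\,dr,\\
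W(\bw;z)&=n^{-3}\xi h(x_k)+n^{-27}\xi h(x'_k)\,\phi\Big(m-\sum_{j=1}^Np(x_j)\Big)+n^{-75}\sum_{A\in\acal}\chi_A(\bx')\,h\Big(\frac{\langle\bu,\bv_A\rangle}n\Big).
\end{align*}
The loss is
\begin{equation}\label{loss}
f=q+G,\qquad G=\Gamma(\theta)\,(B-U-W).
\end{equation}

\begin{remark}[Roles of the coordinates]
The vectors $\by$ and $\by'$ track the same mean at different speeds. They agree at the minimizers of every empirical risk, so $\by-\by'$ measures the noise of SGD without any knowledge of $S$. When this difference is large, the brake $B$ raises barriers that keep $\theta$ from decreasing. The vector $\bx$ records the labels seen so far, and $\bx'$ is a scaled copy that freezes once $m$ labels have been seen. The last term of $W$ then nudges $\bu$ toward the code vector of the recorded set, and $U$ amplifies the nudge. Only examples outside the recorded set pay the penalty $\dist^2(\bu,K_k)$.
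\end{remark}

\begin{lemma}\label{lem:class}
For a suitable universal $L_0$, the problem \eqref{loss} belongs to $\pcal(L_0,\nu/6,L_0)$, and
\begin{equation}\label{excess}
F(\bw)-F^*\geq\frac\nu4\theta^2+\frac\lambda4\,\ebb_k\big[\dist^2(\bu,K_k)\big].
\end{equation}
\end{lemma}

\begin{proof}
We first bound the parts of $G$. We claim that the value, gradient norm and Hessian norm of $W$ are $O(n^{-3})$, and hence at most $s^2$. This is clear for its first term. Without its prefactor, the second term depends on $N+1$ variables, and its partial derivatives up to order two are $O(n^{22})$. Its gradient and Hessian are therefore $O(Nn^{22})=O(n^{24})$. For the third term, the product form of $\chi_A$ gives
\[
\sum_A\chi_A\leq1,\qquad\sum_A|\partial_j\chi_A|\lesssim n^{35},\qquad\sum_A|\partial_i\partial_j\chi_A|\lesssim n^{70}.
\]
Each $\bu\mapsto h(\langle\bu,\bv_A\rangle/n)$ has bounded value, gradient and Hessian. So the sum has value, gradient and Hessian $O(Nn^{70})=O(n^{72})$, and the claim follows.

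The gradient of $U$ is $\psi(\|\bu\|)\bu/\|\bu\|$. It is $1$-Lipschitz because $\psi$ is $1$-Lipschitz and $0\leq\psi(r)\leq r$. Also $\|\nabla U\|\leq s/16$ and $0\leq U\leq s\delta/16$. The function $B$ is $O(1)$-smooth, with $|B|\leq6s^2$, $\|\nabla B\|\leq7s$ and $\|\nabla_{\by}B\|=\|\nabla_{\by'}B\|\leq s/8$. Thus $H=B-U-W$ is $O(1)$-smooth and
\begin{equation}\label{H}
|H|\leq s\ell/100,\qquad\|\nabla H\|\leq8s .
\end{equation}
Since $|\Gamma'|\leq2/\ell$ and $|\Gamma''|\lesssim\ell^{-2}$, the product $G=\Gamma H$ is $O(1)$-smooth. The function $q$ is $2$-smooth. These smoothness constants do not depend on $L_0$, so we can fix $L_0\geq2\cdot10^4$ such that $f$ is $L_0$-smooth.

Next, $G(\bw_1;z)=0$ and $f(\bw_1;z)=\frac92\nu\ell^2+\frac32\leq2$. Changing $z$ changes $\nabla q$ by at most $3\sqrt2+2\lambda\delta$, because every $K_k$ lies in the ball of radius $\delta$. It changes $\nabla G$ by at most $2(s^2+2s^2/\ell)$. The total is less than $9$, which proves (b) in Definition~\ref{def:class}.

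It remains to prove nonnegativity, the PL inequality and \eqref{excess}. Let $\bar q,\bar G,\bar f$ be the averages of $q,G,f$ under an arbitrary distribution of $z$, and let $\bar q^*=\min\bar q$. The function $\bar q$ does not depend on $(\bx,\bx')$ and is $\nu$-strongly convex in the other variables. Hence $\|\nabla\bar q\|^2\geq2\nu(\bar q-\bar q^*)$. We claim that
\begin{equation}\label{relative}
|\bar G|\leq\tfrac12(\bar q-\bar q^*),\qquad\|\nabla\bar G\|\leq\tfrac12\|\nabla\bar q\| .
\end{equation}
For $\theta\leq\ell$ both left sides vanish. For $\theta>\ell$ we have $\bar q-\bar q^*\geq\nu\theta^2/2\geq s\ell/2$ and $\|\nabla\bar q\|\geq\nu\theta\geq s$. The first inequality then follows from \eqref{H}. For the second, write
\[
\nabla G=\Gamma\nabla B-\Gamma\nabla(U+W)+H\nabla\Gamma .
\]
The last two terms have total norm at most $s/16+s^2+s/50\leq\|\nabla\bar q\|/4$. The first has norm at most $7s$ and vanishes unless $\|\by-\by'\|\geq100s$. In that case, with $\bar\be$ the mean of $\be_k$,
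\[
\|\nabla\bar q\|^2\geq\|\by-\bar\be\|^2+\|\by'-\bar\be\|^2\geq\tfrac12\|\by-\by'\|^2\geq(70s)^2 .
\]
This proves \eqref{relative}. Consequently $\bar f$ attains its minimum $\bar q^*$, and
\[
\tfrac12(\bar q-\bar q^*)\leq\bar f-\bar q^*\leq\tfrac32(\bar q-\bar q^*),\qquad
\|\nabla\bar f\|^2\geq\tfrac14\|\nabla\bar q\|^2\geq\tfrac\nu3(\bar f-\bar q^*).
\]
Point masses give $f\geq0$, empirical distributions give (c), and $\rho$ gives \eqref{excess}.
\end{proof}

\subsection{A Small-Ball Inequality}

The brake must stay on for up to $n^2$ steps. We therefore need the noise to be large with high probability, for arbitrary weights on the draws. The proof uses characteristic functions and H\"older's inequality, in the manner of \citet{esseen1966}.

\begin{lemma}\label{lem:ball}
Let $n$ be sufficiently large and $M\leq n^2$. Let $a_1,\ldots,a_M\geq0$ have sum $\Sigma>0$ and maximum at most $\Sigma/24$. If $\be_1,\ldots,\be_n$ are orthonormal and $i_1,\ldots,i_M$ are independent and uniform on $[n]$, then for every vector $\bv$,
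\[
\Pr\Big\{\Big\|\sum_{l=1}^Ma_l\be_{i_l}-\bv\Big\|\leq\frac{\Sigma}{200\sqrt M}\Big\}\leq n^{-2}.
\]
\end{lemma}

\begin{proof}
By projection we may work in $\rbb^n$. Order the weights so that $a_1\geq a_2\geq\cdots$. Then $\sum_{j\geq6}a_{2j}\geq\frac12\sum_{l\geq12}a_l\geq\Sigma/4$. Since $\sum_{j\leq M/2}j^{-1/2}\leq\sqrt{2M}$, some $6\leq j\leq M/2$ satisfies $ja_{2j}^2\geq\Sigma^2/(32M)$. Rescale so that $a_{2j}=1$. The squared radius in the statement is then at most $j/1000$.

Let $\gamma>0$, let $g$ be a standard Gaussian vector in $\rbb^n$, and put $\Phi(a)=\frac1n\sum_{i=1}^n\exp(\mathrm{i}\sqrt{2\gamma}\,ag_i)$. The identity $e^{-\gamma\|\bx\|^2}=\ebb_g\exp(\mathrm{i}\sqrt{2\gamma}\langle g,\bx\rangle)$, the bound $|\Phi|\leq1$ and H\"older's inequality give
\[
\ebb\exp\Big(-\gamma\Big\|\sum_la_l\be_{i_l}-\bv\Big\|^2\Big)\leq\ebb_g\prod_{l=1}^{2j}|\Phi(a_l)|\leq\max_{l\leq2j}\ebb_g|\Phi(a_l)|^{2j}.
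\]
Let $X,X'\in\mathbb Z^n$ be independent count vectors of $j$ uniform draws each. For $a\geq1$, the same identity gives
\[
\ebb_g|\Phi(a)|^{2j}=\ebb\, e^{-\gamma a^2\|X-X'\|^2}\leq\ebb\, e^{-\gamma\|X-X'\|^2}\leq p_*\vartheta^n,
\]
where $p_*=\max_x\Pr\{X=x\}$ and $\vartheta=\sum_{x\in\mathbb Z}e^{-\gamma x^2}$. By Markov's inequality, the probability in the statement is at most $e^{\gamma j/1000}p_*\vartheta^n$.

Suppose that $j\leq n$. Then $p_*\leq j!/n^j\leq(j/(2n))^j$, because $j\geq6$. Choose $e^{-\gamma}=j/(16n)$, so that $\vartheta^n\leq(1+3e^{-\gamma})^n\leq e^{3j/16}$. The probability is at most $\big(0.61\,(j/n)^{0.999}\big)^j$. This is at most $n^{-2}$ if $6\leq j\leq\sqrt n$, and at most $0.61^{\sqrt n}\leq n^{-2}$ otherwise.

Suppose that $\tau=j/n>1$. The vector $X$ has the law of $n$ independent Poisson variables of mean $\tau$, conditioned to have sum $j$. By Stirling's formula, the conditioning event has probability at least $1/(e\sqrt j)$, and each Poisson atom is at most $(2\pi\lfloor\tau\rfloor)^{-1/2}\leq(\pi\tau)^{-1/2}$. So $p_*\leq en(\pi\tau)^{-n/2}$. Choose $\gamma=16\pi/\tau$, so that $\vartheta\leq1+\sqrt{\pi/\gamma}\leq\frac54\sqrt\tau$. The probability is at most
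\[
en\Big(\frac{5e^{16\pi/1000}}{4\sqrt\pi}\Big)^n\leq en(3/4)^n\leq n^{-2}.\qedhere
\]
\end{proof}

\subsection{Analysis of the Brake}

Fix a schedule as in Proposition~\ref{prop}. The set $I$ is a nonempty interval of integers, with endpoints $t_{\min}\leq t_{\max}$. Write $z_i=(k_i,\xi_i)$. The labels $k_1,\ldots,k_n$ are distinct with probability at least $1-n^2/(2N)=0.95$. In Lemmas~\ref{lem:brake} and~\ref{lem:memory} we condition on any fixed distinct labels.

\begin{lemma}\label{lem:brake}
We always have $\theta_t\geq0$ for all $t$. The event
$E_1=\{\theta_t\geq2\ell\text{ for all }t\leq t_{\max}\}$
has probability at least $0.9$.
\end{lemma}

\begin{proof}
If $0\leq\theta_t\leq\ell$, then $\theta_{t+1}=(1-\eta_t\nu)\theta_t\geq0$. If $\theta_t>\ell$, then $|\partial_\theta G|\leq7s$ gives $\theta_{t+1}\geq(1-\eta_t\nu)\ell-7\eta_ts>0$. This proves the first claim.

Call step $t$ \emph{quiet} if $\|\by_t-\by'_t\|<200s$. We show that the quiet steps have a small duration, and that $\theta$ needs a larger quiet duration to fall below $2\ell$.

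\smallskip
\emph{Step 1: comparison with a linear process.} Let $\bar\be_t$ be the average of $\be_k$ over the batch of step $t$. Starting from zero, define
\[
\tilde\by_{t+1}=(1-2\eta_t)\tilde\by_t+2\eta_t\bar\be_t,\qquad\tilde\by'_{t+1}=(1-\eta_t)\tilde\by'_t+\eta_t\bar\be_t .
\]
The iterates $\by_t$ and $\by'_t$ obey the same recursions up to errors of norm at most $\eta_ts/8$. By induction, $\|\by_t-\tilde\by_t\|$ and $\|\by'_t-\tilde\by'_t\|$ are at most $s/8$. Hence a quiet step satisfies $\|\bd_t\|\leq201s$, where
\[
\bd_t=\tilde\by_t-\tilde\by'_t=\sum_{j<t}\eta_jc_{j,t}\bar\be_j,\qquad c_{j,t}=2\prod_{j<i<t}(1-2\eta_i)-\prod_{j<i<t}(1-\eta_i).
\]
If $\sum_{j<i<t}\eta_i\leq1/8$, then $1/2\leq c_{j,t}\leq2$.

\smallskip
\emph{Step 2: the quiet duration.} Split the steps before $t_{\max}^-$ into consecutive blocks of duration between $1/32$ and $1/16$, allowing the last block to be shorter. Call a block \emph{good} if its active steps have duration at least $1/64$ and contain at most $M_0=100\nu nQ$ draws. All inactive steps together have duration at most $Rn^{-2}\leq1$, so at most $64$ blocks other than the last fail the first condition. There are $nP_{t_{\max}}\leq nQ$ active draws before $t_{\max}^-$, so at most $1/(100\nu)$ blocks fail the second. Thus all but $65+1/(100\nu)$ blocks directly follow a good block.

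Let $t$ lie in a block that directly follows a good block. Condition on all draws except the active draws of that good block. The weights $\eta_jc_{j,t}/b_j$ of these draws in $\bd_t$ are positive, have sum $\Sigma\geq1/128$, and are at most $2\cdot10^{-4}\leq\Sigma/24$. Their number $M$ is at most $\min\{M_0,n^2\}$. Since $\sqrt{M_0}=10^{-7}/s$, we have $\Sigma/(200\sqrt M)\geq201s$. Lemma~\ref{lem:ball} shows that step $t$ is quiet with probability at most $n^{-2}$. The expected duration of the quiet steps before $t_{\max}^-$ is therefore at most
\[
\frac1{16}\Big(65+\frac1{100\nu}\Big)+10^{-4}Rn^{-2}\leq\frac1{1000\nu}.
\]
The steps $t_{\max}^-,\ldots,t_{\max}-1$ have duration at most $1/(100\nu)+10^{-4}$. By Markov's inequality, with probability at least $0.9$ the quiet steps before $t_{\max}$ have duration at most $1/(40\nu)$.

\smallskip
\emph{Step 3: the barriers.} When $\theta_t\geq2\ell$, the update is
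\[
\theta_{t+1}=(1-\eta_t\nu)\theta_t-6\eta_ts\,\phi_t\cos(\theta_t/s),
\]
where $\phi_t\in[0,1]$, and $\phi_t=1$ if step $t$ is not quiet. A \emph{barrier} is an interval $[(2j+\frac23)\pi s,(2j+\frac43)\pi s]$, $j\in\mathbb Z$, contained in $(2\ell,3\ell)$. There are at least $1/(2\pi\nu)-2\geq1/(7\nu)$ barriers, and they are disjoint. On a barrier, $\nu\theta\leq3s$ and $\cos(\theta/s)\leq-1/2$. A step that starts there decreases $\theta$ only if it is quiet, and then by at most $3s\eta_t$. A step that starts above a barrier ends at most $9s\eta_t$ below its upper endpoint.

Suppose that $\theta_t<2\ell$ for some $t\leq t_{\max}$, and fix a barrier. Let $t'$ be the first time that $\theta$ is below it, and let $t''<t'$ be the last earlier time that $\theta$ is above it. The steps strictly between $t''$ and $t'$ start in the barrier. They decrease $\theta$ by a net amount of at least $2\pi s/3-9\cdot10^{-4}s\geq2s$, so the quiet ones among them have duration at least $2/3$. Summing over the barriers gives a quiet duration of at least $2/(21\nu)>1/(40\nu)$ before $t_{\max}$. By Step 2, this has probability at most $0.1$.
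\end{proof}

\subsection{Memorization and Proof of Proposition~\ref{prop}}

\begin{lemma}\label{lem:memory}
Let $\Lambda>1$. With probability at least $0.7$, there are $A^*\in\acal$ and $\bar r\in[\Omega\delta/2,\delta]$ such that $\sum_t\omega_t\bu_t=\bar r\bv_{A^*}$.
\end{lemma}

\begin{proof}
We define a reference process from the draws and the $\xi_i$, show that SGD follows it, and then bound its growth.

\smallskip
\emph{Step 1: the reference process.} Put
\[
\tilde x_{t,i}=n^{-3}\xi_i\sum_{j<t}\frac{\eta_j}{b_j}\big|\{l:i_{j,l}=i\}\big|\in[0,1],\qquad A_t=\{k_i:\tilde x_{t,i}>n^{-8}\}.
\]
Let $t_0$ be the first $t$ with $|A_t|\geq m$, or $\infty$ if there is none. Consider the events
\[
E_2=\big\{\tilde x_{t,i}\notin(n^{-8},n^{-8}+n^{-11})\text{ for all }t,i\big\},\qquad E_3=\{t_0\leq t_{\min}^-\}.
\]
Given the draws, the nonzero $\tilde x_{t,i}$ have the form $c\,\xi_i$ for at most $n^2$ pairs $(c,i)$. Each pair violates $E_2$ only if $\xi_i$ lies in an interval of the form $(\xi',(1+n^{-3})\xi')$, which has probability at most $2n^{-3}$. Hence $\Pr(E_2)\geq1-2/n$.

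One active draw of $i$ increases $\tilde x_{t,i}$ by at least $n^{-7}$, and so puts $k_i$ into all later $A_t$. There are at least $n\log\Lambda$ active draws before $t_{\min}^-$, and they miss at most $n/\Lambda$ indices in expectation. With probability at least $0.9$ they miss at most $10n/\Lambda$ indices. Hence $\Pr(E_3)\geq0.9$.

On $E_3$, let $A^*=A_{t_0}\in\acal$. For $t\geq t_0$, let $\beta_t$ be the fraction of the draws of step $t$ whose label is outside $A^*$. For $\gamma\in[0,1]$ define
\[
T_{t,\gamma}(r)=r+\eta_t\big[\gamma\big(\psi(r)+n^{-76}\big)-\nu r-\lambda\beta_t(r-\alpha\delta)_+\big].
\]
The bracket is $3$-Lipschitz, so $T_{t,\gamma}$ is nondecreasing. It maps $[0,\delta]$ into itself, because $\psi(\delta)=0$ and $n^{-76}\leq\nu\delta$. Set $r_t=0$ for $t\leq t_0$, and $r_{t+1}=T_{t,1}(r_t)$ for $t\geq t_0$.

\smallskip
\emph{Step 2: SGD follows the reference process.} Work on $E_1\cap E_2\cap E_3$, so that $\Gamma(\theta_t)=1$ for $t\leq t_{\max}$. We claim that for $t\leq t_0$ the coordinate $k_i$ of $\bx_t$ equals $\tilde x_{t,i}$, its other coordinates vanish, $\bx'_t=n^{-24}\bx_t$ and $\bu_t=0$. This holds for $t=1$. Suppose it holds at some $t<t_0$. By $E_2$, every value of $p$ that occurs in $W$ is $0$ or $1$, and the corresponding derivative is $0$. Since $|A_t|\leq m-1$, the factor $\phi(m-\sum_jp(x_j))$ equals $1$, and $\chi_A=0$ for all $A\in\acal$. Therefore
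\[
\nabla_{\bx}f(\bw_t;z)=-n^{-3}\xi\be_k,\qquad\nabla_{\bx'}f(\bw_t;z)=-n^{-27}\xi\be_k,\qquad\nabla_{\bu}f(\bw_t;z)=0,
\]
which proves the claim at $t+1$.

Next we claim that $\sum_jp(x_{t,j})\geq m$ and $\bx'_t=\bx'_{t_0}$ for all $t\geq t_0$, including $t>t_{\max}$. If this holds at $t$, the second term of $W$ has zero gradient. So no coordinate of $\bx$ decreases, and the inequality persists. The third term has zero gradient in $\bx'$, because $p'$ vanishes at the coordinates of $n^{24}\bx'_{t_0}$. So $\bx'$ does not move, and the claim follows.

Thus $\chi_A(\bx'_t)=\ibb_{[A=A^*]}$ for $t\geq t_0$. By \eqref{projection} and $\delta\leq n$, a step from $\bu_t=r\bv_{A^*}$ with $r\in[0,\delta]$ leads to $\bu_{t+1}=T_{t,\Gamma(\theta_t)}(r)\bv_{A^*}$. We conclude that
\begin{equation}\label{follow}
\bu_t\in[0,\delta]\,\bv_{A^*}\ \text{ for all }t,\qquad\bu_t=r_t\bv_{A^*}\ \text{ for }t\leq t_{\max}.
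\end{equation}

\smallskip
\emph{Step 3: growth of $r_t$.} We now condition only on $E_3$. Both this event and the set $A^*$ are determined by the $\xi_i$ and the draws before $t_{\min}^-$. Let $r^\circ=\zeta\delta/(1+\zeta)\leq s\leq\alpha\delta$. Then $\psi(r)=r$ on $[0,r^\circ]$ and $\psi(r)=\zeta(\delta-r)$ on $[r^\circ,\delta]$. If $t\geq t_0$ and $r_t\leq r^\circ$, the penalty term vanishes and
\[
r_{t+1}+2n^{-76}\geq(1+\eta_t/2)(r_t+2n^{-76})\geq e^{\eta_t/4}(r_t+2n^{-76}).
\]
Also $T_{t,1}(r^\circ)\geq r^\circ$, so $r_t$ stays at or above $r^\circ$ once it gets there. Let $j_0$ be the first index such that the steps $t_{\min}^-,\ldots,j_0-1$ have duration more than $304\log n$. Since $r^\circ\leq1$, we have $r_j\geq r^\circ$ for all $j\geq j_0$.

Because $P_{t_{\min}}\geq\log\Lambda>0$, the steps $t_{\min}^-,\ldots,t_{\min}-1$ have duration at least $1/(100\nu)$. By \eqref{regime}, $305\log n\leq1/(200\nu)$ when $C_0$ is large. Hence $j_0$ exists, and the steps $j_0,\ldots,t-1$ have duration at least $1/(200\nu)=5/\zeta$ for every $t\in I$. For $j\geq j_0$,
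\[
\delta-r_{j+1}\leq(1-\eta_j\zeta)(\delta-r_j)+\eta_j(\nu+\lambda\beta_j)\delta .
\]
The draws of step $j$ are independent of $E_3$ and $A^*$, so $\ebb[\lambda\beta_j\mid E_3]\leq\lambda(1-m/n)\leq10/\kappa\leq\nu$. Taking expectations and iterating gives
\[
\ebb[\delta-r_t\mid E_3]\leq(e^{-5}+2\nu/\zeta)\,\delta\leq\delta/100,\qquad t\in I .
\]
Apply Markov's inequality to the nonnegative variable $\sum_{t\in I}\omega_t(\delta-r_t)$. Given $E_3$, we obtain $\sum_{t\in I}\omega_tr_t\geq\Omega\delta/2$ with probability at least $0.98$. This event and $E_1,E_2,E_3$ all hold with probability at least $0.78-2/n\geq0.7$. The lemma then follows from \eqref{follow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:class} shows that the problem lies in the required class, and its dimension is $5N+1$. Since $F-F^*\geq0$, it suffices to bound $F(\bar\bw)-F^*$ from below on an event of probability at least $1/2$.

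Let $\Lambda=1$. By Lemma~\ref{lem:brake}, with probability at least $0.95\cdot0.9$ we have $\sum_t\omega_t\theta_t\geq2\Omega\ell$. Then \eqref{excess} gives $F(\bar\bw)-F^*\geq\Omega^2\nu\ell^2\asymp\Omega^2\kappa^2/(nQ)$.

Let $\Lambda>1$. The conclusion of Lemma~\ref{lem:memory} holds with probability at least $0.95\cdot0.7$. A fresh label lies outside $A^*$ with probability at least $1-n/N\geq1/2$. Moreover $\alpha\leq\Omega/4$, because $\Omega\geq\kappa^{-1/4}$. By \eqref{projection} and \eqref{excess},
\[
F(\bar\bw)-F^*\geq\frac\lambda8\Big(\frac{\Omega\delta}4\Big)^2\asymp\Omega^2\,\frac\Lambda\kappa\cdot\frac1{\nu^3nQ}\asymp\frac{\Omega^2\Lambda\kappa^2}{nQ}.
\]
Since $\epsilon_n\asymp\kappa/n$, both cases give the stated bound.
\end{proof}

\section{Proofs of the Upper Bounds\label{sec:proof-upper}}

\subsection{Proof of Lemma~\ref{lem:transfer}}

We use the quadratic growth of PL functions \citep[Theorem 2 and Appendix A]{karimi2016}: if a smooth function $g$ is $\mu$-PL and $\hat\bw$ is a minimizer nearest to $\bw$, then $g(\bw)-g(\hat\bw)\geq\frac\mu2\|\bw-\hat\bw\|^2$.

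\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\hat\bw$ be a minimizer of $F_S$ nearest to $\bw$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z'_i$. Since $\nabla F_S(\hat\bw)=0$, we have $\|\nabla F_{S^{(i)}}(\hat\bw)\|\leq\sigma/n$. The PL inequality for $S^{(i)}$ gives
\[
F_S^*+\frac1n\big(f(\hat\bw;z'_i)-f(\hat\bw;z_i)\big)=F_{S^{(i)}}(\hat\bw)\leq F_{S^{(i)}}^*+\frac{\sigma^2}{2\mu n^2}.
\]
Take expectations, use $\ebb[F^*_{S^{(i)}}]=\ebb[F_S^*]\leq F^*$, and sum over $i$. This yields
\begin{equation}\label{erm}
F^*\leq\ebb[F(\hat\bw)]\leq\ebb[F_S^*]+\frac{\sigma^2}{2\mu n}\leq F^*+\frac{\epsilon_n}2 .
\end{equation}
Smoothness gives $\|\nabla F(\hat\bw)\|^2\leq2L(F(\hat\bw)-F^*)$, and hence
\[
F(\bw)-F^*\leq2\big(F(\hat\bw)-F^*\big)+L\|\bw-\hat\bw\|^2 .
\]
Part (a) follows from \eqref{erm} and quadratic growth.

For Part (b), condition on the internal randomness of the algorithm, and let it read $n'\leq n/2$ examples. By \eqref{erm} for a sample of size $n'$, the expected total loss of $\bw$ on these examples is at least $n'F^*-\sigma^2/(2\mu)$. The other examples are independent of $\bw$. Therefore
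\[
n\,\ecal_{\opt}(\bw)\geq n\big(\ebb[F_S(\bw)]-F^*\big)\geq(n-n')\,\ecal(\bw)-\frac{\sigma^2}{2\mu}\geq\frac n2\,\ecal(\bw)-\frac{\sigma^2}{2\mu}.
\]
Rearranging and removing the conditioning proves Part (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta_t=\ecal_{\opt}(\bw_t)$, so that $\Delta_1\leq\sigma^2/L$. The minibatch gradient has variance at most $\sigma^2/b$. For $\eta_t\leq1/L$, smoothness and the PL inequality give
\[
\Delta_{t+1}\leq\Delta_t-\frac{\eta_t}2\ebb\|\nabla F_S(\bw_t)\|^2+\frac{L\eta_t^2\sigma^2}{2b}\leq(1-\mu\eta_t)\Delta_t+\frac{L\eta_t^2\sigma^2}{2b}.
\]
Hence $\Delta_{R_0+1}\leq e^{-R_0/(2\kappa)}\sigma^2/L+\sigma^2/(4\mu b)$. With $a=4\kappa$ and $t\in[R_1]$, the recursion implies
\[
(t+a)(t+a-1)\Delta_{R_0+t+1}\leq(t+a-1)(t+a-2)\Delta_{R_0+t}+\frac{2L\sigma^2}{b\mu^2}.
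\]
Summing over $t$ gives
\[
(R_1+a)(R_1+a-1)\Delta_{R+1}\leq\frac{16L\sigma^2}{\mu^2}e^{-R_0/(2\kappa)}+\frac{2L\sigma^2(R_1+a)}{b\mu^2}.
\]
So $\Delta_{R+1}\lesssim\epsilon$, and both claims follow from Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $R_0=0$, $b\leq\sqrt n$ and $R\geq\lfloor n/(2b)\rfloor$, then $R\gtrsim b$. In this case Theorem~\ref{thm:upper} holds with
\begin{equation}\label{simple}
\epsilon\lesssim\kappa\epsilon_n\,\frac{n}{bR}.
\end{equation}
The choice $R=\lfloor n/(2b)\rfloor$ gives risk $O(\kappa\epsilon_n)$, and the choice $R=\lfloor Pn/b\rfloor$ gives risk $O(\kappa^2\epsilon_n/P)$. Together with Theorem~\ref{thm:main}, this proves Part 1.

For Part 2, take $R_0=R_1=\lceil\kappa^2n/b\rceil\geq\kappa^2$. Then $e^{-R_0/(2\kappa)}\leq e^{-\kappa/2}\leq1/n$, so $\kappa\epsilon\lesssim\epsilon_n$. For the converse we may assume $P:=\max\{1,bR/n\}\leq\kappa^2$. Theorem~\ref{thm:main} gives $D\geq c_1\min\{\kappa,\kappa^2/P\}$ for a universal $c_1>0$. If $D\leq c_1\kappa/2$, this forces $P\geq c_1\kappa^2/D>1$, and so $bR/n\geq c_1\kappa^2/D$.

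For Part 3, gradient descent has $\ecal_{\opt}\leq(1-1/\kappa)^{\kappa\log n}\sigma^2/L\leq\epsilon_n/\kappa$, and Lemma~\ref{lem:transfer}(a) applies. In Part 4, the problem and the middle bound come from Theorem~\ref{thm:decay}. The other two bounds hold for every problem, by Theorem~\ref{thm:upper} and \eqref{simple}.
\end{proof}

\section{Conclusion\label{sec:conclusion}}

In the regime \eqref{regime}, we have determined the worst-case excess risk of optimally tuned minibatch SGD under the PL condition, up to constant factors. The $\kappa^2$ passes required in \citep{lei2023minibatch} are necessary, and tuning the step sizes, batch sizes or averaging weights does not remove them. The PL condition therefore gives empirical risk minimizers the statistical rate of strong convexity, but it does not give SGD its usual advantage over gradient descent.

The results have limits. The constants are large and have not been optimized. The condition $\kappa\gtrsim\log n$ gives $\bu$ time to grow from a polynomially small value, and we do not know the right number of passes for smaller $\kappa$. The lower bounds concern sampling with replacement and data-independent step sizes up to $2/L$. Random reshuffling, momentum and adaptive step sizes change the noise that drives the brake, and we leave their analysis open.

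\end{document}
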